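# The Exact Limits of Norm-Driven Gradient Averaging in Stochastic Incremental ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive stochastic incremental ADMM (asI-ADMM) of Lei, Ye, Xiao, Skoglund and Han passes a moving average of gradients around a cycle of agents. The averaging weight is chosen from the norm of the innovation, which is the difference between the new gradient and the current average. The estimation error is $O(1/M)$ for mini-batch size $M$. We determine, up to absolute constants, how far any rule driven by innovation norms can improve this bound. Let $v\le1$ be the mean change of the true gradient per hop, in units of the noise level. Let $d$ be the effective dimension of the noise and $\omega$ the relative uncertainty in its variance. The best worst-case error is

$$\frac{\sigma^2}{M}\max\left\{v^{2/3},\ d^{-1/7}v^{4/7},\ \omega^{1/4}v^{1/2}\right\}.$$

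The lower bound allows nonnegative momentum and arbitrary use of all past norms. The upper bound adds one scalar to the token. For scalar Gaussian noise, the asI-ADMM rule cannot do better than $v^{1/2}$ and the best norm-driven rule gives $v^{4/7}$, whereas unrestricted estimators reach $v^{2/3}$ up to logarithms.

## I. Introduction

### A. Background

In token-based learning, $N$ agents minimize $\sum_i f_i(\theta)$ and only one of them is active at a time [2], [3]. In asI-ADMM [1], the agent active at hop $k$ computes a mini-batch gradient $G^k$ from $M$ samples of variance at most $\sigma^2$. It then updates a travelling estimate by

$$\mu^{k+1}=\eta^k\mu^k+(1-\eta^k)G^k,\tag{1}$$

$$\eta^k=\min\left\{\bar\eta,\ \frac{\iota}{\sqrt M\,\|G^k-\mu^k\|}\right\}.\tag{2}$$

Lemma 1 of [1] bounds the mean squared distance between $\mu^{k+1}$ and the agent's true gradient by $2(\iota^2+\sigma^2)/M$. This is the origin of the $O(1/M)$ term in the rate stated there. The authors also recommend (2) for other first-order methods.

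The choice $\eta^k=0$ already has error at most $\sigma^2/M$, so the bound does not show a gain from averaging. A gain is possible when successive true gradients are similar on average. We ask how large it can be if the weights are chosen from innovation norms.

### B. Related Work

Adaptive weights have a long history. In one dimension, (2) is the Huber-score moving average of Capizzi and Masarotto [4]. Kwong and Johnston [5] drive a step size by averaged squared errors, and AdaGrad [6] and Adam [7] use squared gradients. Other rules use signed averages or correlations of errors [8], [9]. The motivation in [9] is that squared errors are sensitive to noise. Our result quantifies this weakness for a whole class of rules.

For scalar signals of bounded total variation, Donoho and Johnstone [10] showed that the minimax error has exponent $2/3$, while linear estimators have exponent $1/2$. Baby and Wang [11] attained $2/3$ online, up to logarithms. They also applied the linear lower bound to gradient descent with fixed restarts. Extensions cover adversarial strongly convex losses [12], [13] and drifting fixed points [14]. Recent tracking analyses treat particular optimizers, namely momentum SGD [15] and Adam [16].

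The lower bound for linear estimators does not apply to (2), whose weights depend on the data. To our knowledge, the best lower bound known for all norm-driven rules is the general one, with exponent $2/3$.

We borrow two ideas. The fourth-order information about a mean in an unsigned observation is familiar from mixture estimation [17] and signal detection [18]. Our feedback law is related to [5] and to the Nosé–Hoover thermostat [19].

### C. Contributions

- We prove a lower bound for all norm-driven rules. Its term $d^{-1/7}v^{4/7}$ holds for i.i.d. Gaussian noise of known variance.
- We construct a weight rule for (1) that matches the lower bound simultaneously in $v$, $d$, $\omega$ and $M$, without logarithmic factors.
- We show that rule (2) is polynomially worse than this rule under every tuning.
- We apply the results to asI-ADMM, and obtain an $\Omega(K^{3/7}V^{4/7})$ dynamic regret bound for step sizes computed from gradient magnitudes.

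Section II gives the model, the algorithm and the main results. Section III gives the applications, and Section IV concludes. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb E_k$ for expectation given the history before $G^k$ is drawn. The letters $c,C$ denote positive absolute constants that may change between lines.

## II. Problem Formulation and Norm-Driven Algorithm

### A. The Gradient Estimation Problem

Write $G^k=g^k+\xi^k$, where the true gradient $g^k$ is determined by the history. The vectors lie in a Euclidean space of arbitrary dimension. Set $\mu^0=g^{-1}=0$ and $s=\sigma/\sqrt M$. The *innovation* is $x^k=G^k-\mu^k$, and the error over $K$ hops is

$$\mathcal E_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\mu^{k+1}-g^k\|^2 .$$

**Definition 1.** A rule is *norm-driven* if

$$\mu^{k+1}=\mu^k+\sum_{j\le k}c_{k,j}\,x^j,\tag{3}$$

where each $c_{k,j}\ge0$ is a measurable function of $\|x^0\|,\dots,\|x^k\|$. These functions may depend on the horizon and on all problem parameters.

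Rule (1)–(2) is norm-driven, with $c_{k,k}=1-\eta^k$. The terms $j<k$ allow momentum.

Algorithm 1 is another norm-driven rule. It carries a scalar $p^k$ whose square estimates the excess of $\|x^k\|^2/s^2$ over one. Its parameters are a radius $r$, a floor $b$ and a small absolute constant $\epsilon$.

> **Algorithm 1: Moving average with excess-energy feedback**
>
> Initialize $\mu^0=0$ and $p^0=b$. At hop $k$, the active agent performs these steps.
>
> 1. Receive $\mu^k,p^k$. Compute $G^k$ and $\ell=\|G^k-\mu^k\|/s$.
> 2. Set $\eta^k=1-\epsilon p^k/r$ if $\ell\le r$, and $\eta^k=0$ otherwise.
> 3. Update $\mu^{k+1}$ by (1).
> 4. Set $p^{k+1}=\max\left\{b,\ p^k+\frac{\epsilon}{r}\left(\min\{\ell^2,9r^2\}-1-(p^k)^2\right)\right\}$.
> 5. Send $\mu^{k+1},p^{k+1}$ to the next agent.

**Remark 1.** Algorithm 1 ensures $\|\mu^{k+1}-G^k\|\le rs$. It therefore keeps the guarantee of [1, Lemma 1], with $\iota=r\sigma$.

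### B. Error Analysis

**Assumption 1 (Noise).** For an integer $d\ge1$ and some $\omega\in[0,1]$,

$$\mathbb E_k\xi^k=0,\qquad (1-\omega)s^2\le\mathbb E_k\|\xi^k\|^2\le s^2,\qquad \mathrm{Var}_k\big(\|\xi^k\|^2\big)\le 6s^4/d .$$

Gaussian noise $\mathcal N(0,s^2I_d/d)$ satisfies this with $\omega=0$. For the mean of $M$ i.i.d. gradients with norm at most $\delta$ and covariance $\Sigma$, expanding the square gives

$$\mathrm{Var}(\|\xi^k\|^2)\le 2\,\mathrm{tr}(\Sigma^2)/M^2+4\delta^2\sigma^2/M^3 .$$

Thus the assumptions of [1] imply Assumption 1 with $d=\omega=1$ once $M\ge\delta^2/\sigma^2$.

**Assumption 2 (Drift).** For some $v\in(0,1]$, $\ \sum_{k<K}\mathbb E\|g^k-g^{k-1}\|\le Kvs$.

Define

$$\mathcal R=\max\left\{v^{2/3},\ d^{-1/7}v^{4/7},\ \omega^{1/4}v^{1/2}\right\},\tag{4}$$

$$r=8\mathcal R/v,\qquad b=\max\left\{1/r,\ (dr)^{-1/3},\ \sqrt{2\omega}\right\}.\tag{5}$$

In the lemmas and proofs of this section and of the appendices, we rescale so that $s=1$.

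The upper bound uses the nonnegative Lyapunov function

$$\mathcal V(e,p)=\frac r\epsilon\left[h(e,p)+\frac{\chi(p)-b}{64\,rb}\right],$$

where $h(e,p)=\sqrt{\|e\|^2+p^2}-p$ and $\chi(p)=\sqrt{(p-b)_+^2+b^2}$.

**Lemma 1.** Let $e=g^k-\mu^k$ and $e^+=g^k-\mu^{k+1}$. Under Assumption 1, Algorithm 1 with parameters (5) and sufficiently small $\epsilon$ satisfies

$$\mathbb E_k\mathcal V(e^+,p^{k+1})\le\mathcal V(e,p^k)-c\,\mathbb E_k\|e^+\|^2+Cb/r .$$

*Proof.* See Appendix A. ∎

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with parameters (5) has $\mathcal E_K\le C\mathcal R\,\sigma^2/M$.

*Proof.* The function $\mathcal V$ is $(r/\epsilon)$-Lipschitz in $e$, and $\mathcal V(0,b)=0$. Summing Lemma 1 over $k$ therefore gives $\mathcal E_K\le C(rv+b/r)$. By (4), we have $v^2\le\mathcal R^3$, $d^{-1/3}v^{4/3}\le\mathcal R^{7/3}$ and $\sqrt\omega\,v\le\mathcal R^2$. Hence $b/r\le\mathcal R$, while $rv=8\mathcal R$. ∎

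For the lower bounds, divide time into blocks of $2W$ hops, indexed locally by $t=0,\dots,2W-1$. Let $\mu_t$ be the estimate on entering hop $t$. We use two kinds of blocks.

- A *null block* has $g_t=0$ throughout. Its cost is $\sum_{t=0}^{2W-1}\mathbb E\|\mu_t\|^2$.
- A *pulse block* has $g_t=\Delta w$ for $t<W$ and $g_t=0$ afterwards, where $\|w\|=1$. Its cost is $\sum_{t=1}^{W-1}\mathbb E\|\mu_t-\Delta w\|^2$.

Both costs are conditional on the history before the block. Every block ends with $g=0$, so the summands, over all blocks, are distinct terms of $K\mathcal E_K$ or are zero.

Call $(W,\Delta)$ *hard* for a rule and a noise model if, after every history, the null cost is at least $c_0$ or the pulse cost is at least $c_0W\Delta^2$. Here $c_0$ is a sufficiently small absolute constant.

**Lemma 2.** Suppose $(W,\Delta)$ is hard, $W\Delta^2\ge1$, $W^2\Delta v\ge2$ and $K\ge8W^2\Delta^2$. Then some deterministic sequence of blocks satisfies Assumption 2 and has $\mathcal E_K\ge c_0/(16W)$.

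*Proof.* There are $J\ge K/(4W)$ complete blocks, and we put $g=0$ on the remaining hops. Let $\pi=1/(2W\Delta^2)\le1/2$, so that $J\pi\ge1$. Make each block a pulse with probability $\pi$, until $\lceil2J\pi\rceil\le3J\pi$ pulses have been used. The total variation is always at most

$$6J\pi\Delta\le\frac{3K}{2W^2\Delta}\le Kv .$$

By Markov's inequality, the quota is still open at a given block with probability at least $1/2$. The block then has expected cost at least $\min\{(1-\pi)c_0,\ \pi c_0W\Delta^2\}=c_0/2$. The expected total is at least $Jc_0/4$, and some sequence of blocks has at least this cost. ∎

The main step is to show that a rule which is accurate on a null block fails to notice a small pulse.

**Lemma 3.** Let the noise be i.i.d. $\mathcal N(0,I_d/d)$ in $\mathbb R^d$. If $W\ge10^4d$ and $\Delta=\frac1{10}(dW)^{-1/4}$, then $(W,\Delta)$ is hard for every norm-driven rule.

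*Proof.* See Appendix B. ∎

**Lemma 4.** Let $W\ge2$ and $\Delta\in\{W^{-1/2},\sqrt{\omega/6}\}$. For every norm-driven rule in $\mathbb R^{2K}$, there is a noise model for which $(W,\Delta)$ is hard. Given the sequence of blocks, the noise is independent across hops, has norm at most one, and satisfies Assumption 1 for every $d$.

*Proof.* See Appendix C. ∎

**Theorem 2.** Let $K\ge C/v$. For every norm-driven rule, there are deterministic gradients $g^k$ and independent noise vectors, satisfying Assumptions 1 and 2, such that

$$\mathcal E_K\ge c\,\mathcal R\,\sigma^2/M .$$

If the second term attains the maximum in (4), the noise can be taken i.i.d. $\mathcal N(0,s^2I_d/d)$ in $\mathbb R^d$. Otherwise the instance lies in $\mathbb R^{2K}$ and has $\|G^k\|\le2s$.

*Proof.* Let $W=\lceil10^4/\mathcal R\rceil$. According to which term attains (4), take

$$\Delta=W^{-1/2},\qquad \Delta=\tfrac1{10}(dW)^{-1/4},\qquad\text{or}\qquad \Delta=\sqrt{\omega/6}.$$

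In the second case $d\le v^{-2/3}$, so $d\mathcal R\le1$ and $W\ge10^4d$. In the third case $\omega\ge v^{2/3}$, so $\omega\ge\mathcal R$. In all cases, substitution gives $\Delta\le1$, $W\Delta^2\ge1$ and $2\le W^2\Delta v\le C$. Lemmas 2–4 now apply. ∎

**Theorem 3.** Let the noise be i.i.d. $\mathcal N(0,s^2)$ in one dimension, and let $K\ge72/v$. For every $\bar\eta\in[0,1)$ and $\iota\ge0$, rule (1)–(2) has $\mathcal E_K\ge c\sqrt v\,\sigma^2/M$ on some deterministic sequence satisfying Assumption 2.

*Proof.* See Appendix D. ∎

**Remark 2.** The rate has a simple interpretation. An error of size $\Delta$ raises the mean squared innovation by only $\Delta^2$. Over $W$ hops, this is visible only if $\Delta^2$ exceeds both $(dW)^{-1/2}$ and $\omega$. Balancing the variance $1/W$ against the cost $W\Delta v$ of unnoticed changes gives the last two terms of (4).

**Remark 3.** Theorem 2 with $v=1$ shows that the order $\sigma^2/M$ is tight once the drift per hop reaches the noise level. For smaller drift and only an upper bound on the variance, as in [1], the best exponent is $1/2$. A known variance raises it to $4/7$. Norm-driven rules attain order $v^{2/3}$ exactly when $d\gtrsim v^{-2/3}$ and $\omega\lesssim v^{2/3}$.

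## III. Decentralized and Online Learning with Norm-Driven Rules

### A. The Gradient Token of asI-ADMM

In [1], all variables start at zero. At hop $k$, agent $i=(k\bmod N)+1$ samples a gradient with mean $g^k=\nabla f_i(\theta_i)$. It then updates

$$\theta_i^+=\frac{\rho z+\lambda_i+\tau\theta_i-\mu^{k+1}}{\rho+\tau},\qquad \lambda_i^+=\lambda_i+\rho\gamma(z-\theta_i^+),$$

and maintains $z=\frac1N\sum_j(\theta_j-\lambda_j/\rho)$. With indices taken modulo $N$, let

$$\zeta=\frac1N\sum_i\sup_\theta\|\nabla f_{i+1}(\theta)-\nabla f_i(\theta)\|$$

measure the dissimilarity of neighbouring agents.

**Corollary 1.**

(i) Let $\gamma=1$ and $\tau=0$. Suppose each $\nabla f_i$ is $L$-Lipschitz, $\|G^k\|\le\delta$, Assumption 1 holds and $N$ divides $K$. If $v:=(\zeta+27L\delta/\rho+\delta/K)/s\le1$, then asI-ADMM with Algorithm 1 has $\mathcal E_K\le C\mathcal R\sigma^2/M$.

(ii) Let $v\in(0,1]$ and $N\ge C/v$. For any $\rho,\gamma,\tau$ and any norm-driven rule, there are quadratic losses with $\zeta\le vs$ and noise satisfying Assumption 1 such that the first lap has $\mathcal E_N\ge c\mathcal R\sigma^2/M$.

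*Proof.* (i) Here $\lambda_i^+=\mu^{k+1}$ and $\|\mu^{k+1}\|\le\delta$. Let $y_k$ be the primal variable written at hop $k$, with $y_k=0$ for $k<0$. The updates give

$$y_k=\frac1N\sum_{j=1}^Ny_{k-j}+\phi_k,\qquad \|\phi_k\|\le F:=3\delta/\rho .$$

Put $a_j=\frac{2(N+1-j)}{N(N+1)}$ and $m_k=\sum_{j=1}^Na_jy_{k-j}$. Then $m_{k+1}-m_k=2\phi_k/(N+1)$, and

$$y_k-m_k=\phi_k+\sum_{j=1}^N\left(\tfrac1N-a_j\right)(y_{k-j}-m_k).$$

We have $\sum_j|\frac1N-a_j|\le\frac12$ and $\|m_{k-j}-m_k\|\le2F$. Induction gives $\|y_k-m_k\|\le4F$, and hence $\|y_k-y_{k-1}\|\le9F$. The gradient at hop $k$ is evaluated at $y_{k-N}$, so Assumption 2 holds with the stated $v$. Apply Theorem 1.

(ii) Take the instance of Theorem 2 with $K=N$, which has $g^{N-1}=0$. Set $f_{k+1}(\theta)=\langle g^k,\theta\rangle+\frac L2\|\theta\|^2$. Every gradient in the first lap is evaluated at zero. ∎

### B. Adaptive Step Sizes for Drifting Objectives

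Consider the online losses $\frac12\|\theta-G^k\|^2$, and regard $\mu^k$ as the iterate. Its stochastic gradient is $-x^k$. In one dimension, (3) then includes AdaGrad, RMSProp, Adam, clipped SGD and normalized SGD, with arbitrary parameter schedules.

**Corollary 2.** Let the noise be i.i.d. $\mathcal N(0,1)$ and let $C\le V\le K$. Every scalar method of the form (3) has expected dynamic regret at least $cK^{3/7}V^{4/7}$ against some sequence $g^k\in[0,1]$ of total variation at most $V$.

*Proof.* The expected regret equals $\frac12\sum_k\mathbb E|\mu^k-g^k|^2$. Every summand in the block costs also has this form. Apply the proof of Theorem 2 with $d=1$, $\omega=0$, $w=1$ and $v=V/K$. ∎

On these sequences, the method of [11] has cumulative squared error $\tilde O(K^{1/3}V^{2/3})$ with high probability. No choice of the coefficients in (3) closes this gap.

**Remark 4.** Suppose a method runs the same scalar rule in each coordinate, as Adam does, under noise $\mathcal N(0,s^2I_d/d)$. Placing the hard sequence for noise level $s/\sqrt d$ in every coordinate gives $\mathcal E_K\ge cs^2v^{4/7}$. Algorithm 1 is better by a factor of order $d^{1/7}$ when $d\le v^{-2/3}$. Using the full norm, as [1] does, therefore allows a provable gain.

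## IV. Conclusions

We determined the minimax error of gradient averaging with weights chosen from innovation norms. One extra scalar in the token attains it, and no further use of past norms or nonnegative momentum improves its order.

The results concern the accuracy of the gradient token. They do not bound the stationarity of the ADMM iterates, and they do not use the convergence theorem of [1]. Algorithm 1 requires $s,v,d,\omega$ as inputs, and we have not optimized its constants.

## Appendix A: Proof of Lemma 1

Expectations are conditional on the history. Write $p=p^k$, $p^+=p^{k+1}$, $x=e+\xi$, $a=\epsilon p/r$, $q=\sqrt{\|e\|^2+p^2}$ and $u=\min\{\|e\|,2r\}$. Take $\epsilon\le1/15$. Until the last step, $C$ does not depend on $\epsilon$. From (5) and Assumption 1,

$$r\ge8,\quad rb\ge1,\quad drb^3\ge1,\quad 2\omega\le b^2\le2,\quad \mathbb E\|\xi\|^4\le7.\tag{6}$$

The map $p\mapsto p+\frac\epsilon r(9r^2-p^2)$ is increasing on $[0,3r]$ and fixes $3r$. Hence $b\le p\le3r$ and $a\le1/2$ at all times. For $p\ge0$, the function $h$ increases with $\|e\|$, decreases with $p$, and satisfies $0\le h\le\|e\|$.

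*Step 1: the function $h$.* We claim that

$$\frac r\epsilon\,\mathbb E\big[h(e^+,p^+)-h(e,p)\big]\le-\frac{u^2}8+\frac{C\epsilon p}{r}+\frac{C}{\epsilon r^2},\tag{7}$$

$$\mathbb E\|e^+\|^2\le C(u^2+p/r).\tag{8}$$

Suppose first that $\|e\|>2r$. Then $h(e,p)=\|e\|^2/(q+p)\ge r/2$. If $\|x\|>r$, then $e^+=-\xi$. Otherwise $\|\xi\|>r$ and $\|e^+\|\le\|\xi\|+r$. Thus $\|e^+\|\le2\|\xi\|$ always. This gives (8), and the left side of (7) is at most $\frac r\epsilon(2-r/2)\le-r^2/2=-u^2/8$.

Now let $\|e\|\le2r$. Define

$$\bar\xi=\xi\,\mathbf 1\{\|\xi\|\le r/4\},\qquad \bar x=e+\bar\xi,$$

$$D_e=-a\bar x,\qquad D_p=\tfrac\epsilon r\left(\|\bar x\|^2-1-p^2\right).$$

If $\|\xi\|\le r/4$, then $p^+\ge p+D_p$ and $\|e^+\|\le\|e+D_e\|$. The latter is an equality when $\|x\|\le r$. When $\|x\|>r$, it follows from $\|(1-a)x-\xi\|\ge r/4\ge\|\xi\|$.

If $\|\xi\|>r/4$, then $\|e^+\|\le5\|\xi\|$. The fourth-moment bound therefore gives

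$$\mathbb E h(e^+,p^+)\le\mathbb E h(e+D_e,p+D_p)+C/r^3,$$

and $\mathbb E\|e^+\|^2\le2\|e\|^2+2a^2+C/r^2$. The second inequality implies (8), because $1/r\le p$.

We expand $h(e+D_e,p+D_p)$ around $(e,p)$. The fourth-moment bound also yields

$$\mathbb E\langle e,\bar x\rangle\ge\|e\|^2-C/r^2,\qquad \mathbb E\|\bar x\|^2\ge\|e\|^2+1-\omega-C/r^2 .$$

The expected first-order term, multiplied by $r/\epsilon$, is therefore

$$-\frac pq\,\mathbb E\langle e,\bar x\rangle-\Big(1-\frac pq\Big)\big(\mathbb E\|\bar x\|^2-1-p^2\big)\le-\|e\|^2+\Big(1-\frac pq\Big)(\omega+p^2)+\frac C{r^2}.$$

Since $1-p/q\le\|e\|^2/(2p^2)$ and $\omega\le p^2/2$, this is at most $-\|e\|^2/4+C/r^2$.

For the remainder, let $e_t=e+tD_e$ and $q_t=\|(e_t,p+tD_p)\|$ for $t\in[0,1]$. We have $\|D_e\|\le3\epsilon p$ and $D_p\ge-4\epsilon p$. Hence $q_t\ge q/2$ and $t|D_p|\le q_t$.

The Hessian of $h$ is positive semidefinite, so it is at most twice its block diagonal. The second derivative along the segment is thus at most

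$$\frac{2\|D_e\|^2}{q_t}+\frac{2\|e_t\|^2D_p^2}{q_t^3}\le\frac{12\|D_e\|^2}{q}+\frac{32\|e\|^2D_p^2}{q^3},$$

where we used $\|e_t\|^2\le2\|e\|^2+2t^2\|D_e\|^2$. For the first term,

$$\frac r\epsilon\,\frac{\mathbb E\|D_e\|^2}{q}\le6\epsilon\|e\|^2+\frac{2\epsilon p}r .$$

For the second, note that $\mathbb E(\|\bar\xi\|^2-1)^2\le\mathbb E(\|\xi\|^2-1)^2\le6/d+\omega^2$. By (6) and $b\le q\le4r$,

$$\mathbb E\big(\|\bar x\|^2-1-p^2\big)^2\le C\big(q^4+q^2+1/d\big)\le Crq^3 .$$

The expected remainder, multiplied by $r/\epsilon$, is therefore at most $C\epsilon(\|e\|^2+p/r)$. This proves (7) for small $\epsilon$.

*Step 2: the function $\chi$.* Let $X=\min\{\|x\|^2,9r^2\}$. Then $\mathbb EX-1\le3u^2$ and $\mathrm{Var}\,X\le9u^2+12/d$. For $\|e\|\le2r$, the variance bound follows from $\mathrm{Var}\,X\le\mathrm{Var}\|x\|^2$. Otherwise it holds because $X$ is $6r$-Lipschitz in $\xi$.

The function $\chi$ is constant below $b$, nondecreasing and $1$-Lipschitz, and $\chi'$ is $(1/b)$-Lipschitz. Hence

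$$\mathbb E\chi(p^+)\le\chi\Big(p-\frac{\epsilon p^2}r\Big)+\frac{3\epsilon u^2}r+\frac{\epsilon^2\,\mathrm{Var}\,X}{2br^2}.$$

If $p\ge2b$, then $p-\epsilon p^2/r\ge1.6b$, and $\chi'\ge1/2$ on $[1.6b,\infty)$. If $p<2b$, then $-p^2/2+2b^2\ge0$. In both cases, (6) gives

$$\frac r\epsilon\,\mathbb E\big[\chi(p^+)-\chi(p)\big]\le4u^2-\frac{p^2}2+3b^2.\tag{9}$$

*Step 3: combination.* Divide (9) by $64rb$ and add it to (7). Use $rb\ge1$ and $p\ge b$, and fix $\epsilon$ small enough. The expected increment of $\mathcal V$ is then at most $-(u^2+p/r)/256+Cb/r$. Inequality (8) completes the proof. ∎

## Appendix B: Proof of Lemma 3

We use three facts.

**(F1)** Let $n_j$ be independent uniform unit vectors in $\mathbb R^d$, and let $F$ be $L_j$-Lipschitz in $n_j$. Then, for real $\nu$,

$$\mathbb Ee^{\nu(F-\mathbb EF)}\le\exp\Big(\nu^2\sum_jL_j^2/d\Big).$$

For one vector, this is concentration on the sphere [20], or Hoeffding's lemma if $d=1$. The general case follows by revealing the vectors one at a time.

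**(F2)** The entropy inequality [21] states that $\mathbb E_PY\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Y$. In particular, $P(\mathcal D)\log(1/Q(\mathcal D))\le\mathrm{KL}(P\|Q)+\log2$ for every event $\mathcal D$.

**(F3)** Let $\Lambda(e)$ be the law of the norm of a $\mathcal N(e,I_d/d)$ vector. The Hellinger affinity satisfies

$$\int\sqrt{\mathrm d\Lambda(e)\,\mathrm d\Lambda(e')}\ge\exp\Big(-\frac d2\big(\|e\|^2-\|e'\|^2\big)^2\Big).$$

To prove (F3), assume $a:=d(\|e\|^2-\|e'\|^2)\ge0$. The rescaled squared norms have noncentral chi-square laws. They arise from $\chi_d^2(a)$ and $\chi^2_d(0)$ by adding an independent $\chi^2_{2J}$, where $J$ is Poisson with mean $d\|e'\|^2/2$. This addition can only increase the affinity.

The likelihood ratio of $\chi^2_d(a)$ to $\chi^2_d(0)$, evaluated at $\|y\|^2$, is $\mathcal L=\mathbb E_n e^{\sqrt a\langle n,y\rangle-a/2}$. For standard Gaussian $y$, (F1) gives $\mathbb E\mathcal L^2=\mathbb Ee^{a\langle n,n'\rangle}\le e^{a^2/d}$. Hölder's inequality gives $\mathbb E\mathcal L^{1/2}\ge(\mathbb E\mathcal L^2)^{-1/2}$, which proves (F3).

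Now fix the history before the block, and write $x_t=\ell_tn_t$ with $\|n_t\|=1$. Summing (3) gives

$$\mu_t=A_t+U_t,\qquad U_t=\sum_{j<t}\Phi_{t,j}\,x_j.\tag{10}$$

Here $A_t$ collects $\mu_0$ and the contributions of innovations from earlier blocks. Both $A_t$ and $\Phi_{t,j}\ge0$ are functions of $\ell_0,\dots,\ell_{t-1}$, and $\Phi_{t,j}$ is nondecreasing in $t$. Put

$$B_t=\sum_{j<t}\Phi_{t,j}^2\ell_j^2,\qquad H=\sum_{t<2W}\big(\|A_t\|^2+B_t\big),\qquad\alpha=\frac1{4000}.$$

Let $P_0$ and $P_1$ be the laws of the innovations in a null block and a pulse block. Let $Q$ make them i.i.d. $\mathcal N(0,I_d/d)$. Under $Q$, the directions $n_t$ are independent and uniform given all the norms. If $x_t$ is conditionally $\mathcal N(e_t,I_d/d)$ under a law $P$, then

$$\mathrm{KL}(P\|Q)=\frac d2\sum_t\mathbb E_P\|e_t\|^2.\tag{11}$$

Assume that the null cost is below $c_0$. Then $\mathrm{KL}(P_0\|Q)\le dc_0/2$. Note also that $W\Delta^2\ge1$.

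*Step 1: the coefficients are small in a null block.* Let $Z^2=\sum_{t<2W}\|\mu_t\|^2$. Under $Q$ and given the norms, $Z$ is the norm of a fixed vector plus independent symmetric vectors of fixed lengths. The squared lengths of all these vectors sum to $H$.

Expanding gives $\mathbb E_Q[Z^2|\ell]=H$ and $\mathbb E_Q[Z^4|\ell]\le3H^2$. Hence $\mathbb E_Q[Z|\ell]\ge\sqrt{H/3}$. Define

$$Y=\frac{\mathbb E_Q[Z|\ell]-Z}{\sqrt H}\,\mathbf 1\{H>\alpha\}.$$

By (F1), $\mathbb E_Qe^{\nu Y}\le e^{\nu^2/d}$. Applying (F2) to $\nu Y$ with $\nu=d\sqrt{c_0/2}$ gives $\mathbb E_{P_0}Y\le\sqrt{2c_0}$. On the other hand,

$$\mathbb E_{P_0}Y\ge P_0(H>\alpha)/\sqrt3-\sqrt{c_0/\alpha}.$$

For small $c_0$, it follows that $P_0(H>\alpha)\le0.1$.

Call a time $t<W$ *regular* if $\sum_{i\le t}\|A_i\|^2\le\alpha$ and $B_t\le\alpha/W$. Let $\mathcal C$ be the event that all $t<W$ are regular. This event depends only on the norms. Since $B_t$ is nondecreasing, $H\le\alpha$ implies $\mathcal C$. Thus $P_0(\mathcal C)\ge0.9$.

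*Step 2: small coefficients cannot follow the pulse.* Let $\mathcal D$ be the event that $\|U_t\|>\Delta/2$ at some regular time $t<W$. At a regular time, $\mathbb E_Q[\|U_t\|\,|\,\ell]\le\sqrt{\alpha/W}\le\Delta/4$. By (F1) and a union bound,

$$Q(\mathcal D)\le W\exp\Big(-\frac{dW\Delta^2}{64\alpha}\Big)\le\exp\Big(-\frac{dW\Delta^2}{100\alpha}\Big).$$

The last inequality uses $dW\Delta^2=\sqrt{dW}/100$ and $W\ge10^4$. By (F2),

$$\mathrm{KL}(P\|Q)\le3dW\Delta^2\quad\Longrightarrow\quad P(\mathcal D)\le400\alpha=0.1.\tag{12}$$

Let $T$ be the first $t<W$ that is not regular or has $\|U_t\|>\Delta/2$, and set $T=W$ if there is none. Then

$$\mathcal C\setminus\mathcal D\subseteq\{T=W\}\subseteq\mathcal C .$$

In particular, $P_0(T=W)\ge0.8$.

*Step 3: the norms do not reveal the pulse.* Let $\bar A_t=A_t$ at regular times and $\bar A_t=0$ otherwise. Then $\sum_t\|\bar A_t\|^2\le\alpha$ on every path.

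For $i\in\{0,1\}$, define a law $\tilde P_i$ on the first $W$ innovations. It follows $P_i$ while $t<T$, and afterwards draws $x_t$ from $\mathcal N(-\bar A_t,I_d/d)$. This is well defined because $\{t<T\}$ depends only on $x_0,\dots,x_{t-1}$. Moreover, $\tilde P_i(T=W)=P_i(T=W)$.

Under either $\tilde P_i$, the conditional mean $e_t$ satisfies $\|e_t+\bar A_t\|\le3\Delta/2$. By (11), $\mathrm{KL}(\tilde P_i\|Q)\le3dW\Delta^2$, so (12) gives $\tilde P_1(\mathcal D)\le0.1$.

Let $R$ be the law on norms that draws $\ell_t$ from $\Lambda(\bar A_t)$. Under $\tilde P_i$, the law of $\ell_t$ given the earlier norms is a mixture of laws $\Lambda(e_t)$. By (F3) and concavity of the affinity, its affinity with $\Lambda(\bar A_t)$ is at least $e^{-\beta_t}$, where

$$\beta_t=\frac d2\Big(\frac94\Delta^2+3\Delta\|\bar A_t\|\Big)^2 .$$

On every path,

$$\sum_{t<W}\beta_t\le\frac d2\big(11W\Delta^4+18\alpha\Delta^2\big)\le6dW\Delta^4=6\cdot10^{-4}.$$

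Normalize the geometric mean of the two conditional densities at each step. The affinity of the joint laws is then an expectation of the product of the conditional affinities, so it is at least $\exp(-6\cdot10^{-4})$.

Total variation distance is at most $\sqrt{1-\text{affinity}^2}$. The law of the norms under each $\tilde P_i$ is therefore within $0.05$ of $R$.

*Step 4: conclusion.* We have $\tilde P_0(\mathcal C)\ge P_0(T=W)\ge0.8$, and hence $\tilde P_1(\mathcal C)\ge0.7$. It follows that $P_1(T=W)\ge0.6$. On this event, $\|\mu_t-\Delta w\|\ge\Delta/2-\|A_t\|$ for all $t<W$. Thus

$$\sum_{t=1}^{W-1}\|\mu_t-\Delta w\|^2\ge\frac{(W-1)\Delta^2}8-\alpha\ge\frac{W\Delta^2}{10}.$$

The pulse cost is at least $0.06\,W\Delta^2$. ∎

## Appendix C: Proof of Lemma 4

Assign a unit vector $n_k$ to each hop and a pulse direction $w$ to each block, all mutually orthogonal. Let $\xi^k=\pm\sigma_kn_k$ with independent fair signs. The values $\sigma_k^2\in[1-\omega,1]$ will depend only on the block types up to the current block. Assumption 1 then holds for every $d$.

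Changing the signs applies an orthogonal map that fixes every $g^k$. Innovation norms and error norms are therefore independent of the signs, and we compute with all signs positive.

*The case $\Delta=W^{-1/2}$.* Take $\sigma_k=1$. The estimate lies in the span of the earlier observations. During a pulse, suppose the observations of the current block have coefficients $a_j$ with sum $S$. Then

$$\|\mu_t-\Delta w\|^2\ge\Delta^2(1-S)^2+\sum_ja_j^2\ge\frac{(1-S)^2+S^2}{W}\ge\frac1{2W}.$$

The pulse cost is at least $1/4=W\Delta^2/4$.

*The case $\Delta=\sqrt{\omega/6}$.* Take $\sigma_k^2=1-\omega/2$ except while a pulse is present. Run a null block, and let $\Phi$ be the resulting strictly lower triangular matrix in (10). Since $x=G-\mu$, we obtain

$$\mu=\tilde A+\Gamma G,\qquad \tilde A=(I+\Phi)^{-1}A,\qquad \Gamma=I-(I+\Phi)^{-1}.$$

Each $\tilde A_t$ is orthogonal to all directions assigned to the current block. The null cost is thus at least $\|\Gamma\|_F^2/2$.

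Suppose this cost is below $c_0\le1/72$. Then $\|\Gamma\|_F\le1/6$, and $\Phi=\Gamma(I-\Gamma)^{-1}$ has $\|\Phi\|_F\le1/5$. The row norms of $\Phi$ are nondecreasing, so its first $W$ rows have norm at most $1/(5\sqrt W)$.

Because $\Gamma=\Phi(I-\Gamma)$, the first $W$ rows of $\Gamma$ have norm at most $1/(2\sqrt W)$. Each has fewer than $W$ nonzero entries, so its sum $S_t$ satisfies $|S_t|\le1/2$.

In a pulse block, for $t<W$, set

$$\sigma_t^2=1-\frac\omega2-\vartheta_t,\qquad \vartheta_t=\Delta^2(1-S_t)^2-\sum_{j<t}\Gamma_{t,j}^2\vartheta_j .$$

Induction gives $|\vartheta_t|\le\frac94\Delta^2+\frac14\cdot3\Delta^2=3\Delta^2=\omega/2$. These variances are therefore admissible.

Suppose the innovation norms before time $t$ equal those of the null block. The rule then produces the same $\tilde A_t$ and the same row $t$ of $\Gamma$. By orthogonality,

$$\|x_t\|^2=\sigma_t^2+\|\tilde A_t\|^2+\Delta^2(1-S_t)^2+\sum_{j<t}\Gamma_{t,j}^2\sigma_j^2 .$$

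The definition of $\vartheta_t$ makes this equal to its value in the null block. By induction, all norms agree throughout the pulse.

The error along $w$ is then $\Delta|1-S_t|\ge\Delta/2$. The pulse cost is at least $W\Delta^2/8$. ∎

## Appendix D: Proof of Theorem 3

Rule (1)–(2) has the form $\mu^+=\mu+\psi(x)$, where

$$\psi(x)=\operatorname{sgn}(x)\max\left\{(1-\bar\eta)|x|,\ |x|-\iota/\sigma\right\}$$

is odd, nondecreasing and $1$-Lipschitz. We show that $(W,1)$ is hard for every such $\psi$ and every $W\ge2$.

Let $\bar\psi$ be $\psi$ clipped to $[-\frac12,\frac12]$, and let $\kappa^2=\mathbb E\bar\psi(\xi)^2$. Cauchy–Schwarz with the Gaussian likelihood ratio gives

$$\mathbb E|\bar\psi(\xi+y)|\le\kappa e^{y^2/2}\le8\kappa\qquad(|y|\le2),$$

$$|\mathbb E\bar\psi(\xi+y)|\le\kappa\sqrt{e^{y^2}-1}\le2\kappa|y|\qquad(|y|\le\tfrac12).$$

Also $\mathbb E\bar\psi(\xi+y)^2\ge\kappa^2$, since $|\xi+y|$ stochastically dominates $|\xi|$.

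Let $F(\mu)=\min\{\mu^2,1\}$, and consider a hop in a null block.

- If $|\mu|\le\frac12$, then $F(\mu^+)\ge(\mu+\bar\psi(\xi-\mu))^2$. The expected increment of $F$ is at least $\kappa^2-4\kappa\mu^2$.
- If $\frac12<|\mu|\le2$, the increment is at least $-2|\bar\psi(\xi-\mu)|$. Its mean is at least $-16\kappa$.
- If $\mu>2$, then $\mu^+\ge2+\psi(\xi-2)$. The increment is at least $-2|\bar\psi(\xi-2)|$, with mean at least $-16\kappa$. The case $\mu<-2$ is symmetric.

In every case, the expected increment is at least $\kappa^2-68\kappa\mu^2$.

Suppose the null cost is below $c_0$. Then some $t\in[W,2W)$ has $\mathbb E\mu_t^2\le c_0/W$. Summing the increments up to this time gives

$$c_0/W\ge W\kappa^2-68\kappa c_0 .$$

For small $c_0$, this forces $W\kappa\le1/100$. We also have $|\mu_0|\le\sqrt{c_0}\le1/4$.

Now run a pulse of height one. While $|\mu|\le\frac12$, each clipped step has mean absolute value at most $8\kappa$. Leaving this interval requires clipped steps of total length at least $1/4$.

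By Markov's inequality, an exit within $W$ hops has probability at most $32W\kappa<1/2$. The pulse cost is therefore at least $(W-1)/8$, and $(W,1)$ is hard. Lemma 2 with $W=\lceil2/\sqrt v\rceil$ proves the theorem. ∎
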